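# The Validities of Arbitrary Arrow Update Logic Determine the Range of its Quantifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrary Arrow Update Logic (AAUL) quantifies over the arrow updates that can be written in a fixed language, which we call its *range*. In AAUL with Common Knowledge (AAULC) the range is larger, since updates may mention common knowledge. We ask how much the valid formulas reveal about the range.

As ranges we allow the countable, bisimulation-invariant extensions of modal logic that satisfy mild closure and Löwenheim–Skolem conditions. Validity is over all Kripke models. We show that if a range $L$ has a $\Delta^1_1$ truth relation, and every AAUL formula that is valid with range $L$ is also valid with range $L'$, then $L$ and $L'$ are equally expressive. In particular, AAUL and the common-knowledge-free fragment of AAULC each have a validity that the other lacks. The $\Delta^1_1$ assumption cannot be omitted.

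## 1 Introduction

Logics such as Arbitrary Public Announcement Logic (APAL) [2] and Arbitrary Arrow Update Logic (AAUL) [6] can say that a formula holds after every update of some kind. Updates are built from formulas, so the designer of such a logic has to decide which formulas the quantifier may use. We call this language the *range* of the quantifier.

For AAUL, the range is Arrow Update Logic (AUL) [12], which is as expressive as basic modal logic. Kuijer [14] added common knowledge, and proved that the validities of the resulting logic AAULC are neither RE nor co-RE. The range of AAULC is AUL with common knowledge (AULC). A formula of AAUL therefore has one meaning in AAUL and another in AAULC. Remark 1 of [14] points this out, and notes that the results of that paper hold for either range.

This leaves a basic question. Is AAULC a conservative extension of AAUL? More generally, what do the valid formulas reveal about the range?

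One might expect them to reveal little. The two quantifiers agree on every finite model. On an infinite model, the sets that AULC defines can be named by spare atoms, so the smaller range seems able to imitate the larger one. This suggests that AAULC at least retains the validities of AAUL.

We show that neither inclusion holds: AAULC both gains and loses validities in the language of AAUL. This is an instance of a general fact. Consider the countable, bisimulation-invariant extensions of modal logic that satisfy the conditions of Definition 3, and call one *effective* if its truth relation is $\Delta^1_1$. If a range preserves all the validities of an effective range, then the two are equally expressive (Theorem 2). So effective ranges of different expressive power give incomparable logics. The same holds for ranges that are recursively enumerable fragments of the modal $\mu$-calculus (Theorem 3). Without effectiveness, continuum many inequivalent ranges can share one logic (Theorem 4). All results concern the class of all Kripke models, with infinitely many atoms and any finite nonempty set of agents.

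The closest earlier work is by Ågotnes and Galimullin [1]. They study announcement logics with common knowledge under both choices of range, compare their expressivity and give infinitary axiomatizations. The hardness result of Galimullin and Kuijer [10] holds for either choice. Ranges smaller than modal logic have been studied for APAL [4, 5]. These papers treat particular ranges, and we know of no earlier result that recovers the range from the validities. The question is similar in spirit to Carnap's problem of whether the laws of an operator fix its interpretation [3]. Our proof borrows the use of a quantifier to test whether two worlds are indistinguishable. That idea is due to French and van Ditmarsch [9], and we use the form it takes in [7, 14].

Section 2 defines AAUL with a variable range. Section 3 turns a difference in expressive power into a $\Sigma^1_1$ class of countable models. Section 4 encodes such classes in AAUL, and Section 5 uses the encoding to compare ranges.

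## 2 AAUL and its Ranges

Fix a countably infinite set $\mathcal P$ of atoms, a finite nonempty set $\mathcal A$ of agents, and an agent $a\in\mathcal A$. We write $\square$ and $\lozenge$ for $\square_a$ and $\lozenge_a$.

**Definition 1.** The language $\mathcal L_{AAUL}$ is generated by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\square_b\varphi\mid[U]\varphi\mid[\updownarrow]\varphi,$$
where $p\in\mathcal P$, $b\in\mathcal A$, and $U$ is a finite set of *clauses* $(\varphi,b,\varphi)$. A formula is *modal* if it contains neither $[U]$ nor $[\updownarrow]$.

As in [7, 14], the clauses of an explicit update $U$ may contain $[\updownarrow]$. We use the customary abbreviations, and put $\mathit{live}:=\bigvee_{b\in\mathcal A}\lozenge_b\top$.

**Definition 2.** A *model* $\mathcal M=(W,R,V)$ has a nonempty set $W$ of worlds, a relation $R(b)\subseteq W\times W$ for each agent, and a set $V(p)\subseteq W$ for each atom. It is a model *over* $Q\subseteq\mathcal P$ if $V(p)=\emptyset$ for all $p\notin Q$. A *dead end* is a world without outgoing arrows. We write $x\equiv y$ if $x$ and $y$ satisfy the same modal formulas.

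**Definition 3.** A *range* is a countable language $L$, with a truth set $\|\chi\|^{\mathcal M}\subseteq W$ for each $\chi\in L$ and each model $\mathcal M$, such that the following hold.

- **(R1)** $L$ contains the atoms and is closed under $\neg$, $\vee$ and every $\square_b$, with their usual meanings.
- **(R2)** Each $\chi\in L$ has a finite set $\mathit{At}(\chi)$ of atoms, and is invariant under bisimulations that respect these atoms.
- **(R3)** Let $\sigma$ map atoms to propositional formulas, and let $\mathcal M^\sigma$ be $\mathcal M$ with each $p$ reinterpreted as $\sigma(p)$. For each $\chi\in L$ there is a $\chi^\sigma\in L$ with $\|\chi^\sigma\|^{\mathcal M}=\|\chi\|^{\mathcal M^\sigma}$ for all $\mathcal M$.
- **(R4)** For each $\chi$ and $\mathcal M$ one can assign a countable set of worlds to every world, so that restricting $\mathcal M$ to a set closed under this assignment does not change the truth of $\chi$ at the remaining worlds.

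The sets $\|\chi\|^{\mathcal M}$ with $\chi\in L$ are *$L$-definable* in $\mathcal M$. Two languages are *equally expressive* if every formula of either is equivalent, on all models, to a formula of the other.

Modal logic, modal logic with common knowledge, AUL, AULC, PDL, CTL and the $\mu$-calculus are ranges. Only (R4) needs comment. For the $\mu$-calculus, fix positional winning strategies for both players in the evaluation game [8]. Assign to $w$ the worlds to which these strategies move from positions at $w$. The other languages translate computably into the $\mu$-calculus. In particular, an update $[U]$ is eliminated by recursively replacing each $\square_b\xi$ in its scope by
$$\bigwedge_{(\alpha,b,\beta)\in U}\big(\alpha\to\square_b(\beta\to\xi)\big).\tag{1}$$

**Definition 4.** Let $L$ be a range. An *$L$-update* is a finite set of clauses $(\alpha,b,\beta)$ with $\alpha,\beta\in L$. The relation $\models_L$ on $\mathcal L_{AAUL}$ has the standard Boolean and modal clauses, together with
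$$\begin{array}{lll}
\mathcal M,w\models_L[U]\varphi&\Leftrightarrow&\mathcal M*U,w\models_L\varphi,\\
\mathcal M,w\models_L[\updownarrow]\varphi&\Leftrightarrow&\mathcal M*U',w\models_L\varphi\text{ for every $L$-update }U'.
\end{array}$$
For either kind of update, the updated model keeps all worlds and the valuation. It keeps a $b$-arrow from $x$ to $y$ if and only if, for some clause $(\alpha,b,\beta)$, the formula $\alpha$ is true at $x$ and $\beta$ is true at $y$ in $\mathcal M$. We write $\mathrm{Val}(L)$ for the set of formulas of $\mathcal L_{AAUL}$ that are valid under $\models_L$.

So $\mathrm{Val}(\mathrm{AUL})$ is the set of validities of AAUL, and $\mathrm{Val}(\mathrm{AULC})$ is the set of validities of AAULC that do not contain the common knowledge operator $C$.

**Lemma 1.** *Let $L$ be a range.*

1. *Bisimilar worlds remain bisimilar after any $L$-update, and satisfy the same formulas under $\models_L$.*
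2. *Let $P_0\subseteq\mathcal P$, and suppose that in $\mathcal M$ every atom has the same truth set as some propositional formula over $P_0$. Let $\mathcal M^\circ$ be $\mathcal M$ with all atoms outside $P_0$ made false. Then $\mathcal M$ and $\mathcal M^\circ$ agree under $\models_L$ on all formulas whose atoms are in $P_0$.*

*Proof.* (1) Suppose all formulas in an update are invariant under a bisimulation $Z$. Then matching arrows satisfy the same clauses, so $Z$ is still a bisimulation after the update. By (R2) this applies to $L$-updates. The second claim follows by induction on formulas.

(2) By (R3), $\mathcal M$ and $\mathcal M^\circ$ have the same $L$-definable sets, so $L$-updates can delete the same sets of arrows from both. Deleting arrows preserves the hypothesis. The claim follows by induction on formulas, for all such models at once. ∎

*Remark 1.* In a finite model, every set closed under bisimilarity is defined by a modal formula. So on finite models $\models_L$ does not depend on $L$.

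## 3 Marked Models

**Definition 5.** Let $Q\subseteq\mathcal P$ be finite. A *marked model over $Q$* is a pair $(\mathcal M,X)$, where $\mathcal M$ is a model over $Q$ with set of worlds $\mathbb N$, and $X\subseteq\mathbb N$. It is *$L$-good* if $X$ contains no dead end and is $L$-definable in $\mathcal M$.

A difference in expressive power always shows up in a single marked model.

**Lemma 2.** *Let $L_1,L_2$ be ranges, and let $\psi\in L_1$ be equivalent to no formula of $L_2$. Then some marked model over $\mathit{At}(\psi)$ is $L_1$-good but not $L_2$-good.*

*Proof.* Let $Q=\mathit{At}(\psi)$ and $\psi'=\psi\wedge\mathit{live}$. Dead ends that agree on $Q$ agree on $\psi$, so $\psi\wedge\neg\mathit{live}$ is equivalent to a modal formula. Hence $\psi'$ is equivalent to no formula of $L_2$.

Take $\lambda\in L_2$, and obtain $\lambda^\circ\in L_2$ by substituting $\bot$ for the atoms outside $Q$. Then $\psi'$ and $\lambda^\circ$ disagree at some world of some model. Close this world under the two assignments given by (R4), and make the atoms outside $Q$ false. The result is a countable model $\mathcal M_\lambda$ over $Q$ in which $\psi'$ and $\lambda$ have different truth sets.

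Let $\mathcal M$ be the disjoint union of all $\mathcal M_\lambda$, with its worlds identified with $\mathbb N$. By (R2), the pair $(\mathcal M,\|\psi'\|^{\mathcal M})$ is as required. ∎

A marked model is a finite tuple of relations on $\mathbb N$. A class of them is $\Sigma^1_1$ if it is defined by existential function quantifiers followed by a first-order formula of arithmetic, without further set parameters. It is $\Delta^1_1$ if both it and its complement are $\Sigma^1_1$.

**Definition 6.** A range $L$ is *effective* if it has an enumeration $\lambda_0,\lambda_1,\dots$ such that, for each finite $Q$, the relation $k\in\|\lambda_i\|^{\mathcal M}$ is $\Delta^1_1$ in $(\mathcal M,i,k)$. Here $\mathcal M$ varies over the models over $Q$ with set of worlds $\mathbb N$.

AUL and AULC are effective. Their truth relation, taken for all models $\mathcal M*U_1*\dots*U_n$ simultaneously, is the unique solution of the recursive truth clauses, and these clauses are arithmetical.

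If $L$ is effective, then the class of $L$-good marked models over $Q$ is $\Delta^1_1$, because $\Delta^1_1$ is closed under Boolean operations and number quantifiers.

We will need a normal form for $\Sigma^1_1$ classes, which follows by standard Skolemization and pairing.

**Definition 7.** Let $F$ be a finite set of unary function symbols that contains $\mathit{succ}$ and $\mathit{orig}$. An *$F$-structure* is a marked model together with an interpretation of $F$ on $\mathbb N$, such that $\mathit{succ}(k)=k+1$ and $\mathit{orig}(k)=0$ for all $k$.

**Lemma 3.** *Let $K$ be a $\Sigma^1_1$ class of marked models over $Q$. There are a set $F$ and a quantifier-free formula $\theta(x)$ such that $(\mathcal M,X)\in K$ if and only if $(\mathcal M,X)$ expands to an $F$-structure satisfying $\forall x\,\theta(x)$. The atomic subformulas of $\theta$ have the forms $t=u$, $q(t)$, $X(t)$ and $R_b(t,u)$, where $q\in Q$, $b\in\mathcal A$, and $t,u$ are $F$-terms in the single variable $x$.*

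*Proof.* Start with a $\Sigma^1_1$ definition of $K$. Treat $+$ and $\times$ as existentially quantified functions, add their recursion equations, and Skolemize. This gives a definition $\exists\bar f\,\forall x_1\dots\forall x_n\,\theta_0$ with $\theta_0$ quantifier-free and $n\geq1$. Of the arithmetical symbols, only $0$ and $\mathit{succ}$ still have fixed meanings.

Add unary symbols $l,r$ and the following conjuncts, in which $s$ abbreviates $\mathit{succ}$:
$$\begin{array}{c}
l(0)=0\wedge r(0)=0,\\
l(x)=0\to\big(l(sx)=s(r(x))\wedge r(sx)=0\big),\\
l(x)\neq0\to\big(s(l(sx))=l(x)\wedge r(sx)=s(r(x))\big).
\end{array}$$
They hold for all $x$ exactly when $(l,r)$ is the enumeration $(0,0),(1,0),(0,1),(2,0),\dots$ of $\mathbb N^2$. So for each $j\geq1$ there are compositions $c^j_1,\dots,c^j_j$ of $l$ and $r$ that together form a bijection $\mathbb N\to\mathbb N^j$.

Replace each $x_i$ by $c^n_i(x)$. Replace $0$ by $\mathit{orig}(x)$, and each other constant $d$ by $d'(\mathit{orig}(x))$ with $d'$ a new unary symbol. For each $f$ of arity $j\geq2$, take a unary symbol $f'$ to stand for $z\mapsto f(c^j_1(z),\dots,c^j_j(z))$. Working from the inside out, replace each term $f(t_1,\dots,t_j)$ by $f'(h(x))$ with $h$ new, and add the conjuncts $c^j_i(h(x))=t_i$. None of these steps changes the class that is defined. ∎

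## 4 The Encoding

Fix a $\Sigma^1_1$ class $K$ of marked models over $Q$, with $F$ and $\theta$ as in Lemma 3. We construct one formula saying that a model encodes a member of $K$, and another saying that this member is good for whichever range is in use. The formulas do not depend on the range. Throughout this section, $L$ is an arbitrary range and truth means $\models_L$.

Let $\Gamma=F\cup\{\mathit{pred},\mathit{val},\mathit{name}\}$ and $\Sigma=\Gamma\cup\{\mathit{num},\mathit{obj},\mathit{lamp}\}$. We regard the members of $\Sigma$, called *sorts*, and one further symbol $\mathit{flag}$ as distinct atoms outside $Q$. Let $P_0=Q\cup\Sigma\cup\{\mathit{flag}\}$. Worlds of sort $\mathit{num}$, $\mathit{obj}$ and $\mathit{lamp}$ are called *numbers*, *objects* and *lamps*. Worlds with a sort in $\Gamma$ are called *gates*.

**Definition 8.** Let $\mathfrak A$ be an $F$-structure that expands $(\mathcal M,X)$, with $\mathcal M=(\mathbb N,R,V)$. The model $\mathcal N(\mathfrak A)$ has a number $k$ and an object $\hat k$ for each $k\in\mathbb N$, and a single lamp. A *$g$-pointer* from $x$ to $y$ consists of a new gate of sort $g$, with $a$-arrows from $x$ to the gate and from the gate to $y$. The model has:

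- an $f$-pointer from $k$ to $f(k)$ for each $f\in F$, and a $\mathit{pred}$-pointer from $k+1$ to $k$;
- a $\mathit{val}$-pointer from $k$ to $\hat k$, a $\mathit{name}$-pointer from $\hat k$ to $k$, and an $\mathit{orig}$-pointer from $\hat k$ to $0$;
- an $a$-arrow from every number and every object to the lamp;
- a $b$-arrow from $\hat\jmath$ to $\hat k$ whenever $(j,k)\in R(b)$.

Each world satisfies its sort. An atom $q\in Q$ holds at $\hat k$ if $k\in V(q)$, and $\mathit{flag}$ holds at the $\mathit{val}$-gate of $k$ if $k\in X$. There are no other arrows or true atoms.

A *move* is a member of $\Gamma$ or a symbol $\bar b$ with $b\in\mathcal A$. We put
$$\lozenge_g\varphi:=\lozenge(g\wedge\lozenge\varphi),\qquad\lozenge_{\bar b}\varphi:=\lozenge_b(\mathit{obj}\wedge\varphi).$$
A *path* $\pi$ is a finite sequence of moves, and $\epsilon$ is the empty path. The operator $\lozenge_\pi$ performs the moves from left to right, and $\square_\pi$ is its dual. The worlds reached from $w$ in this way are its *$\pi$-targets*, and they form the set $\pi(w)$. A term $f_n(\cdots f_1(x))$ is identified with the path $f_1\cdots f_n$.

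**Table 1: Abbreviations.**
$$\begin{array}{rl}
\mathit{on}:=&\lozenge\mathit{lamp}\\
\mathit{zero}:=&\mathit{num}\wedge\neg\lozenge\mathit{pred}\\
\nu_k:=&(\lozenge_{\mathit{pred}})^k\mathit{zero}\\
\mathit{sees}(S,T):=&\bigwedge_{s\in S}\lozenge s\wedge\square\bigvee_{s\in S\cup T}s\\
\pi\approx\rho:=&[\updownarrow](\lozenge_\pi\mathit{on}\to\square_\rho\mathit{on})\\
U_{g,\varphi}:=&\{(\top,a,g),(g,a,\top),(\varphi,a,\mathit{lamp})\}\\
\mathit{always}_g(\varphi):=&[U_{g,\varphi}](\mathit{on}\wedge\lozenge_g\mathit{on}\wedge(\epsilon\approx g))
\end{array}$$

**Table 2: The conjuncts of $\psi_{\mathit{shape}}$.**
$$\begin{array}{rl}
\mathit{sorts}:=&\bigvee_{s\in\Sigma}\big(s\wedge\bigwedge_{s'\in\Sigma\setminus\{s\}}\neg s'\big)\\
\mathit{labels}:=&\bigwedge_{q\in Q}(q\to\mathit{obj})\wedge(\mathit{flag}\to\mathit{val})\wedge(\lozenge\mathit{flag}\to\square(\mathit{val}\to\mathit{flag}))\\
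\mathit{agents}:=&\bigwedge_{b\neq a}(\square_b\mathit{obj}\wedge(\lozenge_b\top\to\mathit{obj}))\\
\mathit{lamps}:=&\mathit{lamp}\to\square\bot\\
\mathit{gates}:=&(\mathit{val}\to\mathit{sees}(\{\mathit{obj}\},\emptyset))\wedge\bigwedge_{g\in\Gamma\setminus\{\mathit{val}\}}(g\to\mathit{sees}(\{\mathit{num}\},\emptyset))\\
\mathit{numbers}:=&\mathit{num}\to\mathit{sees}(F\cup\{\mathit{val},\mathit{lamp}\},\{\mathit{pred}\})\\
\mathit{objects}:=&\mathit{obj}\to\mathit{sees}(\{\mathit{name},\mathit{orig},\mathit{lamp}\},\{\mathit{obj}\})
\end{array}$$

**Table 3: The formula $\psi_{\mathit{ident}}$.**
$$\begin{array}{rl}
\psi_{\mathit{ident}}:=&(\mathit{num}\vee\mathit{obj})\to(\mathit{functional}\wedge\mathit{inverse}\wedge\mathit{origin}\wedge\mathit{standard})\\
\mathit{functional}:=&\bigwedge_{g\in\Gamma}(g\approx g)\\
\mathit{inverse}:=&(\mathit{succ}\cdot\mathit{pred}\approx\epsilon)\wedge(\mathit{pred}\cdot\mathit{succ}\approx\epsilon)\wedge{}\\
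&(\mathit{val}\cdot\mathit{name}\approx\epsilon)\wedge(\mathit{name}\cdot\mathit{val}\approx\epsilon)\\
\mathit{origin}:=&\bigwedge_{m\text{ a move}}(m\cdot\mathit{orig}\approx\mathit{orig})\wedge(\mathit{zero}\to(\mathit{orig}\approx\epsilon))\\
\mathit{standard}:=&\square_{\mathit{succ}}\neg\mathit{zero}\wedge\neg\mathit{always}_{\mathit{pred}}(\top)
\end{array}$$

The formula $\pi\approx\rho$ is the indistinguishability test of [7, 14], with an arrow to a lamp in place of a reflexive arrow.

**Lemma 4.** *Let $\mathcal N$ be obtained by deleting zero or more arrows from a model in which $\psi_{\mathit{shape}}$ holds everywhere, and let $w$ be a world of $\mathcal N$.*

1. *If every $x\in\pi(w)$ is bisimilar to every $y\in\rho(w)$, then $\pi\approx\rho$ holds at $w$.*
2. *If $\pi\approx\rho$ holds at $w$, $x\in\pi(w)$ satisfies $\mathit{on}$, and $y\in\rho(w)$, then $x\equiv y$.*

*Proof.* (1) An update can only shrink $\pi(w)$ and $\rho(w)$. By Lemma 1, bisimilar worlds agree on $\mathit{on}$ after it.

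(2) Otherwise some modal $\chi$ holds at $x$ and fails at $y$. Apply the update $\{(\top,b,\neg\mathit{lamp})\mid b\in\mathcal A\}\cup\{(\chi,a,\mathit{lamp})\}$. No move enters a lamp, so $\pi(w)$ and $\rho(w)$ are unchanged. Afterwards $\mathit{on}$ holds at $x$ and fails at $y$, contradicting $\pi\approx\rho$. ∎

The next two lemmas show that Tables 2 and 3 describe the models $\mathcal N(\mathfrak A)$ up to bisimulation.

**Lemma 5.** *For every $F$-structure $\mathfrak A$, the formula $\psi_{\mathit{shape}}\wedge\psi_{\mathit{ident}}$ holds everywhere in $\mathcal N(\mathfrak A)$.*

*Proof.* The formulas $\psi_{\mathit{shape}}$ and $\square_{\mathit{succ}}\neg\mathit{zero}$ hold by construction. Whenever $\mathit{functional}$, $\mathit{inverse}$ or $\mathit{origin}$ requires $\pi\approx\rho$ at $w$, either $\pi(w)$ and $\rho(w)$ are the same singleton or one of them is empty. So Lemma 4(1) applies.

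It remains to refute $\mathit{always}_{\mathit{pred}}(\top)$. Objects and the number $0$ have no $\mathit{pred}$-target. For $k>0$, the formula $(\lozenge_{\mathit{pred}})^k\top$ separates $k$ from $k-1$ after the update $U_{\mathit{pred},\top}$. So $\epsilon\approx\mathit{pred}$ fails at $k$ in the updated model, by Lemma 4(2). ∎

**Lemma 6.** *Let $\mathcal N$ be a model over $P_0$ in which $\psi_{\mathit{shape}}\wedge\psi_{\mathit{ident}}$ holds everywhere, and let $w_0$ satisfy $\mathit{zero}$. Then $(\mathcal N,w_0)$ is bisimilar to $(\mathcal N(\mathfrak A),0)$ for some $F$-structure $\mathfrak A$.*

*Proof.* By Lemma 1 we may assume that $\mathcal N$ is generated by $w_0$. By $\psi_{\mathit{shape}}$, every number and object is then reached from $w_0$ by a path, and satisfies $\mathit{on}$. So each instance of $\pi\approx\rho$ implies that all $\pi$-targets are equivalent ($\equiv$) to all $\rho$-targets. In particular:

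(∗) If $x\equiv y$ are numbers or objects and $g\in\Gamma$, then every $g$-target of $x$ is equivalent to every $g$-target of $y$.

Indeed, suppose a modal $\chi$ holds at a $g$-target of $x$. Then $\lozenge_g\chi$ holds at $x$, hence at $y$. By $\mathit{functional}$, $\chi$ holds at all $g$-targets of $y$.

*Every number satisfies exactly one $\nu_k$.* Suppose the number $x$ satisfies none, and consider the part of $\mathcal N*U_{\mathit{pred},\top}$ generated by $x$. There, every number sees a $\mathit{pred}$-gate and a lamp, and no other sort. Every gate sees a number and no other sort, and lamps are dead ends. As $\mathcal N$ is a model over $P_0$, each of these worlds satisfies no atom but its sort. So having the same sort is a bisimulation on this part. By Lemma 4(1), $x$ satisfies $\mathit{always}_{\mathit{pred}}(\top)$ in $\mathcal N$, contradicting $\mathit{standard}$.

Now suppose $x$ satisfies $\nu_j$ and $\nu_k$ with $j<k$. This is impossible for $j=0$. For $j>0$, by $\mathit{functional}$, any $\mathit{pred}$-target of $x$ satisfies $\nu_{j-1}$ and $\nu_{k-1}$. Uniqueness follows by induction.

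Call the unique $k$ the *value* of the number. The value of an object is that of its $\mathit{name}$-targets. Equivalent numbers have the same value, since $\nu_k$ is modal.

*Numbers of equal value are equivalent.* The $\mathit{orig}$-targets of a number or object $x$ lie in a single equivalence class $c(x)$. By $\mathit{origin}$, making a move does not change this class, so $c$ is constant. Also by $\mathit{origin}$, every number of value $0$ belongs to it. Hence all numbers of value $0$ are equivalent, and every $\mathit{orig}$-target has value $0$.

Let $x,y$ have value $k+1$, and take $\mathit{pred}$-targets $x',y'$ of them. These have value $k$, so $x'\equiv y'$ by induction. Their $\mathit{succ}$-targets are equivalent to each other by (∗), and to $x$ and $y$ respectively by $\mathit{inverse}$. So $x\equiv y$.

*Objects of equal value are equivalent.* Their $\mathit{name}$-targets are equivalent by the previous step. The $\mathit{val}$-targets of those numbers are equivalent to each other by (∗), and to the original objects by $\mathit{inverse}$.

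*All values occur.* Let $x$ be a number of value $k$ and let $y\in\mathit{succ}(x)$. By $\mathit{standard}$, $y$ has a $\mathit{pred}$-target, and by $\mathit{inverse}$ this target is equivalent to $x$. So $y$ has value $k+1$. Also by $\mathit{inverse}$, the $\mathit{val}$-targets of $x$ are objects of value $k$.

By these facts, the following conditions define an $F$-structure $\mathfrak A$.

- $f(k)$ is the value of the $f$-targets of the numbers of value $k$.
- $k\in V(q)$ if and only if the objects of value $k$ satisfy $q$.
- $k\in X$ if and only if the numbers of value $k$ satisfy $\lozenge\mathit{flag}$.
- $(j,k)\in R(b)$ if and only if the objects of value $j$ satisfy $\lozenge_{\bar b\cdot\mathit{name}}\nu_k$.

Let $Z$ relate the numbers of value $k$ to $k$, the objects of value $k$ to $\hat k$, and all lamps to the lamp. Whenever $Z$ relates a number or object $x$ to $x'$, let it also relate each $g$-gate seen by $x$ to the $g$-gate seen by $x'$.

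Related worlds agree on all atoms, by $\mathit{sorts}$, $\mathit{labels}$ and the definitions of $V$ and $X$. Arrows between objects are matched in both directions by the definition of $R$, since every object has a value. All other arrows are matched by $\psi_{\mathit{shape}}$, since the targets of each pointer have the value that Definition 8 prescribes. So $Z$ is a bisimulation. ∎

Inside $\mathcal N(\mathfrak A)$ we can quantify over all numbers, even after an update has deleted arrows.

**Lemma 7.** *Let $\mathcal N'$ be obtained from $\mathcal N(\mathfrak A)$ by deleting zero or more arrows. Then $\mathit{always}_{\mathit{succ}}(\varphi)$ holds at the number $k$ in $\mathcal N'$ if and only if every number $j\geq k$ satisfies $\mathit{on}\wedge\lozenge_{\mathit{succ}}\top\wedge\varphi$ in $\mathcal N'$.*

*Proof.* Let $\mathcal N''=\mathcal N'*U_{\mathit{succ},\varphi}$. The right-hand side says that every $j\geq k$ still has its $\mathit{succ}$-pointer and its arrow to the lamp in $\mathcal N''$. If so, these numbers are all bisimilar in $\mathcal N''$, and Lemma 4(1) gives the left-hand side.

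Conversely, suppose $\mathit{on}\wedge\lozenge_{\mathit{succ}}\mathit{on}\wedge(\epsilon\approx\mathit{succ})$ holds at $k$ in $\mathcal N''$. By Lemma 4(2), $k\equiv k+1$ in $\mathcal N''$. So whenever a modal $\xi$ holds at $k$, so does $\lozenge_{\mathit{succ}}\xi$. Hence $(\lozenge_{\mathit{succ}})^i\mathit{on}$ holds at $k$ in $\mathcal N''$ for all $i$, which gives the right-hand side. ∎

Let $\theta^*$ be obtained from $\theta$ by replacing its atomic formulas as in Table 4. The formula $\delta_0$ in that table is the one whose truth depends on the range. It first cuts the objects off from their names, and then asks for an update that leaves exactly the members of $X$ with an outgoing arrow.

**Table 4: The translation of $\theta$, and the formula $\delta_0$.**
$$\begin{array}{rl}
(t=u)^*:=&t\approx u\\
q(t)^*:=&\lozenge_{t\cdot\mathit{val}}\,q\\
X(t)^*:=&\lozenge_t\lozenge\mathit{flag}\\
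R_b(t,u)^*:=&\langle\updownarrow\rangle\big(\mathit{intact}\wedge\lozenge_\pi\mathit{on}\wedge\lozenge_u\top\wedge(\pi\approx u)\big),\ \text{ where }\pi=t\cdot\mathit{val}\cdot\bar b\cdot\mathit{name}\\
\mathit{intact}:=&\lozenge_{\mathit{orig}\cdot\mathit{succ}}\,\mathit{always}_{\mathit{succ}}(\lozenge_{\mathit{pred}}\top)\\[4pt]
\delta_0:=&[U_{\mathit{cut}}]\langle\updownarrow\rangle\,\mathit{always}_{\mathit{succ}}(\mathit{match})\\
U_{\mathit{cut}}:=&\{(\neg\mathit{obj},b,\top),(\top,b,\mathit{obj})\mid b\in\mathcal A\}\\
\mathit{match}:=&\lozenge(\mathit{val}\wedge\mathit{flag}\wedge\lozenge\mathit{live})\vee\lozenge(\mathit{val}\wedge\neg\mathit{flag}\wedge\lozenge\neg\mathit{live})
\end{array}$$

**Lemma 8.** *Let $\mathfrak A$ be an $F$-structure that expands $(\mathcal M,X)$. In $\mathcal N(\mathfrak A)$:*

1. *$\theta^*$ holds at the number $k$ if and only if $\mathfrak A\models\theta(k)$;*
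2. *$\delta_0$ holds at $0$ if and only if $(\mathcal M,X)$ is $L$-good.*

*Proof.* (1) It suffices to consider atomic formulas. The cases $q(t)$ and $X(t)$ are immediate. The case $t=u$ follows from Lemma 4, since distinct numbers are inequivalent.

Suppose $(t(k),u(k))\in R(b)$. The update
$$\{(\neg\mathit{obj},c,\top),\ (\top,c,\mathit{obj}\to\lozenge_{\mathit{name}}\nu_{u(k)})\mid c\in\mathcal A\}$$
deletes exactly the arrows from objects to objects of value other than $u(k)$. Afterwards the number $u(k)$ is the only $\pi$-target of $k$. So $R_b(t,u)^*$ holds at $k$, by Lemmas 4(1) and 7.

Conversely, let $\mathcal N'$ be an updated model that witnesses $R_b(t,u)^*$ at $k$. By $\mathit{intact}$ and Lemma 7, every positive number keeps its $\mathit{pred}$-pointer. So the formulas $(\lozenge_{\mathit{pred}})^i\top$ separate distinct numbers in $\mathcal N'$. Some $\pi$-target $j$ of $k$ in $\mathcal N'$ satisfies $\mathit{on}$, and the number $u(k)$ is still a $u$-target of $k$. By Lemma 4(2), $j=u(k)$. Since $j$ was already a $\pi$-target of $k$ in $\mathcal N(\mathfrak A)$, we have $(t(k),u(k))\in R(b)$.

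(2) Let $\mathcal N_1=\mathcal N(\mathfrak A)*U_{\mathit{cut}}$. This update deletes exactly the arrows from objects to non-objects. The objects now form a generated submodel, which is a copy of $\mathcal M$ except that $\mathit{obj}$ is true everywhere. By (R2), and by (R3) applied to $\mathit{obj}\mapsto\top$ and $\mathit{obj}\mapsto\bot$, a set $Y$ is $L$-definable in $\mathcal M$ if and only if $Y=\{k\mid\hat k\in\|\chi\|^{\mathcal N_1}\}$ for some $\chi\in L$.

By Lemma 7, $\delta_0$ holds at $0$ if and only if some $L$-update $U'$ has the following two properties.

- In $\mathcal N_1*U'$, every number keeps its $\mathit{succ}$-pointer, its $\mathit{val}$-pointer and its arrow to the lamp.
- In $\mathcal N_1*U'$, the object $\hat k$ has an outgoing arrow exactly when $k\in X$.

Given such a $U'$, the set $X$ contains no dead end of $\mathcal M$. Moreover, $k\in X$ if and only if $\hat k$ satisfies the $L$-formula $\bigvee_{(\alpha,b,\beta)\in U'}(\alpha\wedge\lozenge_b\beta)$ in $\mathcal N_1$. So $(\mathcal M,X)$ is $L$-good.

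Conversely, suppose $(\mathcal M,X)$ is $L$-good, and take $\chi\in L$ with $X=\{k\mid\hat k\in\|\chi\|^{\mathcal N_1}\}$. Then $U'=\{(\neg\mathit{obj}\vee\chi,b,\top)\mid b\in\mathcal A\}$ has both properties. ∎

Lemma 6 assumes that a formula holds everywhere and that the atoms outside $P_0$ are false. The second assumption matters, since a spare atom could simply name $X$. We now obtain the effect of both assumptions from a single formula, without using common knowledge.

Take two further atoms $\mathit{tag},\mathit{mark}\notin P_0$. The idea is to pad a model with dummy worlds until all worlds with the same valuation look alike. A distant failure of a formula $\alpha$ then causes a difference near the current world, which $[\updownarrow]$ can detect.

**Table 5: The formula $\mathit{global}(\alpha)$.** Here $v$ ranges over the subsets of $P_0$.
$$\begin{array}{rl}
\mathit{inner}:=&\neg\mathit{tag}\wedge\neg\mathit{mark}\\
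\mathit{real}:=&\mathit{inner}\wedge\lozenge\mathit{tag}\\
\tau_v:=&\mathit{inner}\wedge\bigwedge_{p\in v}p\wedge\bigwedge_{p\in P_0\setminus v}\neg p\\
\boxdot\xi:=&\bigwedge_{b\in\mathcal A}\square_b(\mathit{inner}\to\xi)\\
U_{\mathit{real}}:=&\{(\mathit{real},b,\mathit{real})\mid b\in\mathcal A\}\\
U_\alpha:=&\{(\top,b,\mathit{inner})\mid b\in\mathcal A\}\cup\{(\mathit{real}\to[U_{\mathit{real}}]\alpha,\ a,\ \mathit{mark})\}\\
\mathit{alike}_v:=&\lozenge(\tau_v\wedge\lozenge\mathit{mark})\wedge[\updownarrow]\big(\lozenge(\tau_v\wedge\lozenge\mathit{mark})\to\bigwedge_{i=0}^2\boxdot^i(\tau_v\to\lozenge\mathit{mark})\big)\\
\mathit{global}(\alpha):=&\mathit{real}\wedge[U_\alpha]\bigwedge_v\mathit{alike}_v
\end{array}$$

**Lemma 9.** *Let $\alpha,\beta\in\mathcal L_{AAUL}$ have their atoms in $P_0$. Then $\mathit{global}(\alpha)\wedge[U_{\mathit{real}}]\beta$ is satisfiable if and only if there is a model over $P_0$ in which $\alpha$ holds everywhere and $\beta$ holds somewhere.*

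*Proof.* Let $\mathcal N_0$ be a model over $P_0$ with $\alpha$ true everywhere and $\beta$ true at $w$. Extend it to a model $\mathcal N$ by adding:

- a dummy world with valuation $v$ for each $v\subseteq P_0$, with arrows for all agents from every old world and every dummy to every dummy;
- a dead end with valuation $\{\mathit{mark}\}$, with an $a$-arrow to it from every old world and every dummy;
- a dead end with valuation $\{\mathit{tag}\}$, with an $a$-arrow to it from every old world.

The real worlds are the old ones, so $\mathcal N_0$ is a generated submodel of $\mathcal N*U_{\mathit{real}}$. Hence all real worlds satisfy $[U_{\mathit{real}}]\alpha$, and $w$ satisfies $[U_{\mathit{real}}]\beta$.

It follows that $U_\alpha$ deletes only the arrows to the $\mathit{tag}$ world. In $\mathcal N*U_\alpha$, inner worlds with the same valuation are bisimilar: all of them see the $\mathit{mark}$ world, and any arrow to an inner world is matched by an arrow to the dummy with the same valuation. By Lemma 1, such worlds agree on $\lozenge\mathit{mark}$ after any $L$-update. So each $\mathit{alike}_v$ holds at $w$ in $\mathcal N*U_\alpha$, and $w$ satisfies $\mathit{global}(\alpha)$ in $\mathcal N$.

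Conversely, suppose $\mathit{global}(\alpha)\wedge[U_{\mathit{real}}]\beta$ holds at $w$ in some model $\mathcal N$, and let $\mathcal N'=\mathcal N*U_\alpha$. Let $D_0=\{w\}$, let $D_{i+1}$ consist of the inner successors of members of $D_i$ for any agent, and let $D=\bigcup_iD_i$. These sets are the same in $\mathcal N$ and $\mathcal N'$.

For each $v$, choose an $a$-successor $x_v$ of $w$ that satisfies $\tau_v\wedge\lozenge\mathit{mark}$ in $\mathcal N'$. Every $y\in D_0\cup D_1\cup D_2$ that satisfies $\tau_v$ is equivalent to $x_v$ in $\mathcal N'$. Otherwise some modal $\chi$ holds at $x_v$ and fails at $y$, and the update $\{(\top,b,\mathit{inner})\mid b\in\mathcal A\}\cup\{(\chi,a,\mathit{mark})\}$ refutes $\mathit{alike}_v$.

Suppose a modal formula $\xi$ holds throughout $D_1$ in $\mathcal N'$. By the previous paragraph it holds throughout $D_0$ and $D_2$. So $\boxdot\xi$ holds throughout $D_1$. Iterating, every $\boxdot^i\xi$ holds throughout $D_1$, and therefore $\xi$ holds throughout $D$. We apply this twice.

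- Take $\xi=\lozenge\mathit{mark}$. Only the last clause of $U_\alpha$ can retain an arrow to a $\mathit{mark}$ world. So every real world in $D$ satisfies $[U_{\mathit{real}}]\alpha$ in $\mathcal N$.
- For any atom $p$, take $\xi$ to be $\tau_v\to p$ or $\tau_v\to\neg p$, whichever holds at $x_v$. So worlds in $D$ that agree on $P_0$ agree on all atoms.

Let $\mathcal N_0$ be the submodel of $\mathcal N*U_{\mathit{real}}$ generated by $w$. Its worlds lie in $D$ and are real in $\mathcal N$. So $\alpha$ holds everywhere in $\mathcal N_0$, and $\beta$ holds at $w$. Every atom has the same truth set in $\mathcal N_0$ as some propositional formula over $P_0$. By Lemma 1(2), $\mathcal N_0^\circ$ is the required model. ∎

**Theorem 1.** *For every $\Sigma^1_1$ class $K$ of marked models over a finite set $Q$, there are formulas $\varphi_K,\delta_K\in\mathcal L_{AAUL}$ such that, for every range $L$:*

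1. *$\varphi_K\wedge\delta_K$ is satisfiable under $\models_L$ if and only if some member of $K$ is $L$-good;*
2. *$\varphi_K\wedge\neg\delta_K$ is satisfiable under $\models_L$ if and only if some member of $K$ is not $L$-good.*

*Proof.* Let $\alpha=\psi_{\mathit{shape}}\wedge\psi_{\mathit{ident}}\wedge(\mathit{num}\to\theta^*)$, and put
$$\varphi_K:=\mathit{global}(\alpha)\wedge[U_{\mathit{real}}]\mathit{zero},\qquad\delta_K:=[U_{\mathit{real}}]\delta_0.$$
Explicit updates commute with the Boolean connectives. So by Lemma 9, $\varphi_K\wedge\delta_K$ is satisfiable if and only if some model over $P_0$ has $\alpha$ true everywhere and $\mathit{zero}\wedge\delta_0$ true at some world.

By Lemma 6, such a world is bisimilar to the world $0$ of some $\mathcal N(\mathfrak A)$. Every number of $\mathcal N(\mathfrak A)$ is reachable from $0$, so by Lemma 1 it satisfies $\theta^*$. By Lemmas 8(1) and 3, the marked model underlying $\mathfrak A$ is in $K$. By Lemma 8(2), it is $L$-good.

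Conversely, expand an $L$-good member of $K$ to a structure $\mathfrak A$ satisfying $\forall x\,\theta(x)$. By Lemmas 5 and 8, $\mathcal N(\mathfrak A)$ is a model of the required kind. This proves (1). The same argument with $\neg\delta_0$ in place of $\delta_0$ proves (2). ∎

## 5 Comparing Ranges

**Theorem 2.** *Let $L$ be an effective range and let $L'$ be any range. Then $\mathrm{Val}(L)\subseteq\mathrm{Val}(L')$ if and only if $L$ and $L'$ are equally expressive. In that case $\models_L$ and $\models_{L'}$ coincide.*

*Proof.* If the ranges are equally expressive, then every $L$-update has the same effect as some $L'$-update, and conversely. So the two truth relations coincide. Otherwise there are two cases.

Suppose some $\psi\in L'$ has no equivalent in $L$. Let $K$ be the class of marked models over $\mathit{At}(\psi)$ that are not $L$-good. It is $\Sigma^1_1$ because $L$ is effective, and by Lemma 2 it has an $L'$-good member. By Theorem 1, $\varphi_K\to\neg\delta_K$ is in $\mathrm{Val}(L)$ but not in $\mathrm{Val}(L')$.

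Suppose instead that some $\psi\in L$ has no equivalent in $L'$. Let $K$ be the class of $L$-good marked models over $\mathit{At}(\psi)$. It is again $\Sigma^1_1$, and by Lemma 2 it has a member that is not $L'$-good. By Theorem 1, $\varphi_K\to\delta_K$ is in $\mathrm{Val}(L)$ but not in $\mathrm{Val}(L')$. ∎

**Corollary 1.** *Some formula of $\mathcal L_{AAUL}$ is valid in AAUL but not in AAULC, and some formula of $\mathcal L_{AAUL}$ is valid in AAULC but not in AAUL.*

*Proof.* AUL and AULC are both effective. Every AUL formula is equivalent to a modal formula by (1). The formula $Cp$ is not, since its truth depends on worlds at unbounded distance. Apply Theorem 2 in both directions. ∎

The same formulas separate, in both directions, the two versions of AAULC mentioned in Remark 1 of [14].

Two ranges can even draw opposite conclusions from a hypothesis that is satisfiable for both. Call a range a *$\mu$-fragment* if it is equally expressive with some recursively enumerable set of $\mu$-calculus sentences. All the examples listed after Definition 3 are $\mu$-fragments.

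**Theorem 3.** *Let the ranges $L$ and $L'$ be both effective or both $\mu$-fragments, and suppose some $\psi\in L'$ has no equivalent in $L$. Then there are $\varphi,\delta\in\mathcal L_{AAUL}$ such that $\varphi$ is satisfiable under both $\models_L$ and $\models_{L'}$, while*
$$(\varphi\to\neg\delta)\in\mathrm{Val}(L)\qquad\text{and}\qquad(\varphi\to\delta)\in\mathrm{Val}(L').$$
*In particular, neither of $\mathrm{Val}(L)$ and $\mathrm{Val}(L')$ contains the other.*

*Proof.* By Theorem 1, it suffices to find a nonempty $\Sigma^1_1$ class $K$ whose members are all $L'$-good and not $L$-good. If both ranges are effective, take all such marked models over $\mathit{At}(\psi)$. This class is $\Delta^1_1$, and it is nonempty by Lemma 2.

If both are $\mu$-fragments, repeat the proof of Lemma 2 with $\mu$-calculus sentences, letting $\lambda$ run through a computable enumeration for $L$. Every satisfiable sentence of the $\mu$-calculus has a finite model [13], and truth in finite models is decidable. So each $\mathcal M_\lambda$ can be taken finite and found by exhaustive search. The resulting marked model $(\mathcal M,X)$ is computable, so $K=\{(\mathcal M,X)\}$ is $\Sigma^1_1$. ∎

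Finally, Theorem 2 fails if effectiveness is dropped.

**Theorem 4.** *There are continuum many ranges, no two of them equally expressive, that all have the same valid formulas.*

*Proof.* For $S\subseteq\mathbb N$, let $L_S$ be modal logic with one extra propositional constant, interpreted as
$$h_S:=\bigvee_{n\in S}(\lozenge^n\top\wedge\square^{n+1}\bot).$$
Conditions (R1)–(R3) are clear. Condition (R4) holds for every modal formula built with countable disjunctions: assign to $w$ one witnessing successor for each subformula $\square_b\xi$ that fails at $w$. So $L_S$ is a range.

The formulas $\lozenge^n\top\wedge\square^{n+1}\bot$ are satisfiable and mutually exclusive. This has two consequences. First, changing finitely many members of $S$ does not change the expressive power of $L_S$. Second, the $h_S$ are pairwise inequivalent, so each countable language $L_S$ is equally expressive with only countably many $L_{S'}$.

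Fix $\varphi\in\mathcal L_{AAUL}$, and let $T_\varphi$ be the set of $S$ for which $\varphi$ is satisfiable under $\models_{L_S}$. Writing $[\updownarrow]$ as a countable conjunction and applying (1) turns $\varphi$ into a modal formula with countable disjunctions. So, by the choice of witnesses above, $S\in T_\varphi$ if and only if $\varphi$ has a countable model under $\models_{L_S}$. After adding isolated worlds, we may take its set of worlds to be $\mathbb N$.

On such models, the condition $\mathcal M,k\models_{L_S}\varphi$ is Borel in $(S,\mathcal M)$. This follows by induction on $\varphi$: the syntax of $L_S$ is countable and independent of $S$, and $(S,\mathcal M)\mapsto\mathcal M*U$ is Borel whenever the formulas in $U$ have Borel truth conditions.

So $T_\varphi$ is analytic, and hence measurable for the fair-coin measure on $2^{\mathbb N}$ [11]. It is invariant under finite changes, so by Kolmogorov's zero–one law its measure is $0$ or $1$. There are only countably many $\varphi$, so $\mathrm{Val}(L_S)$ is constant on a set of measure $1$. That set has continuum many members, and each degree of expressive power accounts for only countably many of them. ∎

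## 6 Conclusion

For effective ranges, the valid formulas of $\mathcal L_{AAUL}$ determine the expressive power of the range, and any change in that power makes some validity fail. In particular, allowing common knowledge in the quantified updates gives a logic that neither contains AAUL nor is conservative over it, although the two quantifiers agree on all finite models.

Our encoding uses arbitrary Kripke models, and Lemma 9 places a quantifier inside a clause of an explicit update. We do not know whether AAUL and AAULC can be separated in both directions by formulas without explicit updates. We also leave open whether Theorem 2 holds on S5 models, or for the quantified announcement logics of [1].
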